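# Soft Clustering with Projective Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman soft clustering alternates between computing posterior memberships and replacing each cluster representative by a weighted mean. These two steps can be run with any model that is parameterized by its mean, but the usual convergence argument requires an exponential family. In this paper we ask for which models the iteration is guaranteed to make progress. First, we show that it increases an explicit objective for a strictly larger class, the *projective exponential families*. Their log-likelihood ratios are affine functions divided by one fixed positive affine function. Second, we prove a converse in every dimension. Consider a smooth model with full support on an open convex set, satisfying an identifiability condition that we call separation. If it is not a projective exponential family, then the iteration cycles on some finite data set with at most four clusters. When the sample space is all of $\mathbb R^d$, two clusters suffice and only ordinary exponential families escape. We verify separation for many standard models, and also show that the method-of-moments iteration for beta mixtures can cycle.

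## 1 Introduction

Soft clustering with a mixture model is usually carried out by the EM algorithm [8]. Its costly part is the M-step, which in general needs a numerical likelihood maximization for every cluster. For exponential families this step is a weighted mean [14]. Banerjee, Merugu, Dhillon and Ghosh [4] explained this through Bregman divergences and obtained a single soft clustering algorithm, as simple as k-means, for all such families.

The two steps of that algorithm make sense for other models too. Given any family of densities indexed by their means, one can compute posterior memberships and then average. This is done in practice when the likelihood equations are inconvenient, for example for beta mixtures [15]. The mean is then not the maximum likelihood estimate, so the likelihood may decrease. Some other objective might still increase. Thus we ask: *for which models does soft clustering with weighted means improve some objective on every data set?*

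The natural guess, exponential families only, is wrong. Let $\omega$ be a positive affine function on the sample space. We show that the algorithm is monotone for exponential families in the statistic $x/\omega(x)$, although it averages $x$. The objective is a log-likelihood in which each point has weight $\omega(x)$. The inverse gamma distribution with fixed shape is the simplest example.

Our main result is that there are no further cases among smooth models with full support on an open convex set that satisfy the separation condition of section 2.3. For every other such model, the algorithm has a non-constant periodic orbit on some data set, with two or four clusters. A periodic orbit rules out every strictly improving objective, whatever its form. On $\mathbb R^d$ positive affine functions are constant, so under these assumptions the behaviour of the algorithm characterizes exponential families.

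The idea of the proof is that a cluster of very small weight hardly moves when the data imitate the model. A small change in the data then has a comparatively large effect on its motion. Unless the model is projective, this effect can be turned into a rotation.

Section 2 describes the models and the algorithm. Section 3 introduces projective exponential families and proves monotonicity. Section 4 develops the construction of cycles, which section 5 uses to prove the characterization. Section 6 treats standard models, section 7 discusses related work, and section 8 concludes.

On notation: we write $\xi=\xi(x)=(1,x)$ and $\hat\mu=(1,\mu)$, both column vectors in $\mathbb R^{d+1}$. Calligraphic letters denote linear spaces or subsets of them, and "smooth" means infinitely differentiable. When parameters $\mu_0,\mu_1,\dots$ are fixed, a subscript $\mu_i$ is shortened to $i$.

## 2 Soft Clustering with Weighted Means

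### 2.1 Models

Let $X\subseteq\mathbb R^d$, $d\ge1$, and suppose that the interior $S$ of its convex hull is nonempty. Let $\nu$ be a measure on $X$ that gives positive mass to every nonempty relatively open set. As in [4], $x$ may be a vector of statistics of the raw observation.

**Definition 1** A *model* is a family of positive probability densities $p_\mu$, $\mu\in S$, with respect to $\nu$, with the following properties. The function $p_\mu(x)$ is smooth in $\mu$, both $p_\mu(x)$ and the score $s_\mu(x)=\nabla_\mu\log p_\mu(x)$ are jointly continuous, and
$$\int\xi\,p_\mu\,d\nu=\hat\mu ,$$
an identity that may be differentiated once under the integral sign. The model is *full-dimensional* if $X=S$ and $s_\mu(x)$ is differentiable in $x$.

We represent a cluster of weight $\pi>0$ and mean $\mu$ by $u=\pi\hat\mu$, and put $q(x;u)=\pi p_\mu(x)$. Then $\nabla_uq=p_\mu g_\mu$, where $g_\mu=(1-\langle\mu,s_\mu\rangle,\ s_\mu)$. Since $\int\xi\,q(x;u)\,d\nu=u$,
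$$\langle g_\mu,\hat\mu\rangle=1,\qquad \int\xi\, g_\mu^T\,p_\mu\,d\nu=I. \tag{2.1}$$
Two spaces of matrices will be used throughout:
$$\mathcal W_\mu=\operatorname{span}\{\xi(x)g_\mu(x)^T:x\in X\},\qquad \mathcal D_\mu=\{D\in\mathcal W_\mu: D\hat\mu=0\}.$$
By (2.1), $I\in\mathcal W_\mu$.

### 2.2 Clustering Algorithm

A *data set* is a finitely supported positive measure $P=\sum_iw_i\delta_{x_i}$ on $X$ whose mean lies in $S$. Algorithm 1 is the weighted Bregman soft clustering algorithm of [4], with an arbitrary model in the E-step.

> **Algorithm 1** Soft clustering with weighted means
>
> **Input:** a model, a data set $P$, and initial values $\pi_h>0$, $\mu_h\in S$ for $k$ clusters.
>
> **Repeat**
>
> {E-step} $\quad r_h(x_i)\leftarrow \pi_hp_{\mu_h}(x_i)\big/\sum_j\pi_jp_{\mu_j}(x_i)$
>
> {M-step} $\quad\pi_h\leftarrow\sum_iw_ir_h(x_i),\qquad \mu_h\leftarrow\sum_iw_ir_h(x_i)x_i\big/\pi_h$

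All memberships are positive, so the new means lie in $S$. In terms of the *state* $u=(u_h)_h$, one iteration is the smooth map
$$\Phi_h(u)=\int\xi\,\frac{q(x;u_h)}{f(x)}\,dP,\qquad f(x)=\sum_jq(x;u_j). \tag{2.2}$$
Note that $\sum_h\Phi_h(u)=\int\xi\,dP$. Multiplying $P$ and $u$ by the same constant only rescales the orbit, so we need not normalize them. A *cycle* is a periodic orbit of $\Phi$, for some data set, that is not a fixed point.

### 2.3 Separation

The derivative of (2.2) involves products of two densities. For the converse we need different products to be distinguishable.

**Definition 2** Given $\mu_0,\dots,\mu_m\in S$, let $\mathcal F_{ii}$ be spanned by the entries of $p_i^2\xi$. For $i<j$, let $\mathcal F_{ij}$ be spanned by the entries of $p_ip_j\xi g_i^T$ and $p_ip_j\xi g_j^T$. The tuple is *separated* if the sum of these spaces of functions on $X$ is direct. The model is *separated of order $m+1$* if separated tuples are dense in $S^{m+1}$.

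Relations inside a single $\mathcal F_{ij}$ are allowed, and order four implies order two. Section 6 shows that separation of every order holds for exponential families in any real-analytic statistic, including curved families.

## 3 Projective Exponential Families

**Definition 3** A model is a *projective exponential family* if there is an affine function $\omega$, positive on $X$, such that $\omega(x)\log\big(p_\mu(x)/p_{\mu'}(x)\big)$ is affine in $x$ for all $\mu,\mu'\in S$.

For $\omega=1$ this is an exponential family with sufficient statistic $x$.

**Example 1:** For fixed $c>0$, the inverse gamma density with mean $\mu$ is proportional to $\mu^{c+1}x^{-c-2}e^{-c\mu/x}$ on $(0,\infty)$. It is projective with $\omega(x)=x$. Its maximum likelihood estimate is a multiple of the harmonic mean, so Algorithm 1 can decrease the likelihood even when $k=1$.

**Example 2:** Let $x_1$ be as in Example 1, and let $(x_2,\dots,x_d)/x_1$ be an independent Gaussian vector with identity covariance and free mean. This is a projective family on $(0,\infty)\times\mathbb R^{d-1}$ with $\omega(x)=x_1$.

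**Theorem 1** *For a projective exponential family, every $k$ and every data set, the function*
$$F(u)=\int\omega\log f\,dP-\int\omega f\,d\nu$$
*strictly increases at each iteration of Algorithm 1 that changes the state. Every state that is a limit point of an orbit is a fixed point.*

*Proof.* Write $q_h=q(\cdot\,;u_h)$, and mark updated quantities with a plus sign. By (2.2), the measures $r_hP$ and $q_h^+\nu$ give the same integral to every affine function. One such function is $\omega\log(q_h^+/q_h)$. By concavity,
$$\log\frac{f^+}{f}=\log\sum_hr_h\frac{q_h^+}{q_h}\ \ge\ \sum_hr_h\log\frac{q_h^+}{q_h}.$$
Multiplying by $\omega$ and integrating against $P$, we obtain
$$F(u^+)-F(u)\ \ge\ \sum_h\int\omega\Big(q_h^+\log\frac{q_h^+}{q_h}-q_h^++q_h\Big)d\nu .$$
Each integrand is nonnegative. The sum vanishes only if $q_h^+=q_h$ almost everywhere for all $h$, which gives $u^+=u$. At a limit point $u$ of an orbit, monotonicity and continuity give $F(\Phi(u))=F(u)$, so $u$ is fixed. ∎

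These families also have a Bregman form. We first record a consequence of (2.1). Suppose that $\omega g_\mu=H\xi$ for a positive function $\omega$ and a matrix $H$. The values of $g_\mu$ span $\mathbb R^{d+1}$, so $H$ is invertible, and
$$H^{-1}=\int\xi\xi^T\,\frac{p_\mu}{\omega}\,d\nu . \tag{3.1}$$
Thus $H$ is symmetric and positive definite.

**Proposition 1** *A full-dimensional projective exponential family has the form*
$$p_\mu(x)=b(x)\exp\Big(\frac{\omega(\mu)-D_\phi(x,\mu)}{\omega(x)}\Big),$$
*where $D_\phi(x,\mu)=\phi(x)-\phi(\mu)-\langle x-\mu,\nabla\phi(\mu)\rangle$ and $\phi$ is strictly convex.*

*Proof.* Fix $\mu_0$. Put $\ell_\mu=\omega\log(p_\mu/p_0)$ and $\phi(\mu)=\ell_\mu(\mu)$. The function $\nabla_\mu\ell_\mu=\omega s_\mu$ is affine in $x$. Its value at $x=\mu$ is therefore its expectation under $p_\mu$, which is $\nabla\omega$. Hence $\nabla\phi(\mu)=\nabla_x\ell_\mu+\nabla\omega$, and
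$$\ell_\mu(x)=\phi(x)-D_\phi(x,\mu)-\omega(x)+\omega(\mu).$$
The Hessian of $\phi$ is the lower right $d\times d$ block of $H$ in (3.1), so it is positive definite. ∎

## 4 Construction of Cycles

### 4.1 From Eigenvalues to Periodic Orbits

We need a discrete version of the standard scaling argument for Hopf bifurcation [7].

**Lemma 1** *Let $\Psi(z;\lambda,\beta)\in\mathbb R^n$ be smooth near $(0;\lambda_0,0)\in\mathbb R^n\times\mathbb R^2\times\mathbb R^n$, with $\Psi(0;\lambda,\beta)=\beta$. Let $J(\lambda)=D_z\Psi(0;\lambda,0)$ have a simple eigenvalue $\zeta(\lambda)$ that is a local diffeomorphism into $\mathbb C$ at $\lambda_0$. Suppose that $\zeta(\lambda_0)=\zeta_0=e^{2\pi\mathrm i/N}$ with $N\ge3$, and that no $\zeta_0^l$ with $2\le l\le N-2$ is an eigenvalue of $J(\lambda_0)$. Then $\Psi$ has non-constant periodic orbits arbitrarily near $0$, for parameters arbitrarily near $(\lambda_0,0)$.*

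*Proof.* Make a linear change of $z$ and $\beta$, smooth in $\lambda$, so that $J(\lambda)=\zeta(\lambda)\oplus J'(\lambda)$ on $\mathbb C\times\mathbb R^{n-2}$. Let $e_t=(\zeta_0^t,0)$. The space of $N$-periodic sequences is the direct sum of the constants, the plane $\mathbb Ce$, and the space $\mathcal Y$ of mean-zero sequences whose first coordinate has no Fourier component $\zeta_0^t$.

The operator $(L_\lambda z)_t=z_{t+1}-J(\lambda)z_t$ preserves this splitting. Looking at each Fourier mode shows that $L_{\lambda_0}$ is invertible on $\mathcal Y$. For $y\in\mathcal Y$, consider the sequence
$$e_{t+1}+y_{t+1}-a^{-1}\Psi\big(a(e_t+y_t);\lambda,a\beta\big).$$
It extends smoothly to $a=0$, where it equals $(\zeta_0-\zeta(\lambda))e+L_\lambda y-\beta$. This vanishes at $(y,\lambda,\beta)=(0,\lambda_0,0)$ and has an invertible derivative there. The implicit function theorem gives a zero for each small $a\neq0$. Then $a(e+y)$ is the required orbit. ∎

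### 4.2 Light Clusters

Fix a separated tuple $(\mu_0,\dots,\mu_m)$. Let $\mathcal L$ be the space of block matrices $(E_{ij})_{i,j=1}^m$ with
$$E_{ii}\in\mathcal W_i,\qquad (E_{ij},E_{ji})\in\operatorname{span}\{(\xi g_j^T,\ \xi g_i^T)(x):x\in X\}\quad(i<j).$$
It contains the identity. Given a matrix $A^*$ and an open ball $\mathcal B$ about $0$ in $\mathcal L$, we call the matrices
$$A=A^*+E+\operatorname{diag}(D_1,\dots,D_m),\qquad E\in\mathcal B,\quad D_i\in\mathcal D_i,$$
*admissible*. The $D_i$ may be arbitrarily large.

**Proposition 2** *For a separated tuple, $A^*$ and $\mathcal B$ can be chosen so that the following holds. If an admissible matrix has a nonzero purely imaginary eigenvalue, then Algorithm 1 has a cycle with $m+1$ clusters.*

*Proof.* For a finitely supported signed measure $\tau$, put
$$B_{ij}(\tau)=\int p_ip_j\,\xi g_j^T\,d\tau\in\mathcal W_j,\qquad e_i(\tau)=\int p_i^2\,\xi\,d\tau .$$

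*Step 1: a base measure.* Choose a finite set $Y\subseteq X$ whose point evaluations span the dual of $\bigoplus_{i\le j}\mathcal F_{ij}$. We construct a finitely supported positive measure $\tau^*$ that charges every point of $Y$ and satisfies
$$e_0(\tau^*)=\hat\mu_0,\qquad B_{0i}(\tau^*)=I\quad(1\le i\le m).$$

The measure $\nu/p_0$ satisfies these equations, by (2.1). Let $\mathcal G$ be the span of their integrands, and let $\Lambda\in\mathcal G^*$ be integration against $\nu/p_0$. By continuity and full support, $\Lambda$ is strictly positive on every nonzero nonnegative member of $\mathcal G$. The supporting hyperplane theorem places $\Lambda$ in the interior of the convex cone generated by the point evaluations. So $\Lambda$ stays in this cone after subtracting a small positive multiple of each evaluation on $Y$. This gives $\tau^*$.

We write $B^*_{ij}=B_{ij}(\tau^*)$ and define $A^*_{ij}=B^*_{i0}-B^*_{ij}$ for $1\le i,j\le m$.

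*Step 2: the data.* Take $E$ and $D_i$ as above, a number $\varepsilon>0$, and vectors $\beta_1,\dots,\beta_m\in\mathbb R^{d+1}$. Put $W_i=-B_{ii}^*+E_{ii}+D_i$. We choose $\tau$ so that, for distinct $i,j\ge1$,
$$
\begin{aligned}
B_{ij}&=B^*_{ij}-E_{ij}, & B_{0i}&=I+\varepsilon\Big(W_i-\sum_{l\ne0,i}B_{li}\Big),\\
e_i&=-W_i\hat\mu_i+\varepsilon^{-2}\beta_i,\qquad & e_0&=\hat\mu_0-\sum_{l\ge1}(\varepsilon B_{0l}\hat\mu_l+\beta_l).
\end{aligned}\tag{4.1}
$$
These conditions concern $\mathcal F_{ij}$, $\mathcal F_{0i}$, $\mathcal F_{ii}$ and $\mathcal F_{00}$ respectively. Each can be met on its own space, by the definitions of $\mathcal L$ and $\mathcal W_i$ and because the vectors $\xi(x)$ span $\mathbb R^{d+1}$. By separation they can be met together, with $\tau-\tau^*$ supported on $Y$.

We use a fixed linear solution operator on each summand. Then $B_{i0}=B_{i0}^*+O(\varepsilon)$. Since $D_i\hat\mu_i=0$, the difference $\tau-\tau^*$ is a linear function of $E$ plus $O(\varepsilon)+O(\|\beta\|/\varepsilon^2)$. Choose $\mathcal B$ so that the first term is at most half of $\tau^*$ in absolute value at each point of $Y$. For fixed $D_i$, the measure $\tau$ is then positive when $\varepsilon$ and $\beta/\varepsilon^2$ are small.

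Consider the state $u^*$ with weights $\pi_0=1$, $\pi_1=\dots=\pi_m=\varepsilon$ and means $\mu_0,\dots,\mu_m$. Its mixture is $f_*=p_0+\varepsilon\sum_{i\ge1}p_i$. Let the data be $P=f_*^2\,\tau$.

Since $\int p_ip_j\xi\,d\tau=B_{ji}\hat\mu_i$, equations (2.2) and (4.1) give
$$\Phi_i(u^*)=u_i^*+\beta_i\quad(i\ge1),\qquad \Phi_0(u^*)=u_0^*-\sum_{i\ge1}\beta_i .$$
Hence $\int\xi\,dP=\sum_hu_h^*$. So the mean of $P$ lies in $S$, and the states with this sum form an invariant set. On that set we use the coordinates $z_i=u_i-u_i^*$, $i\ge1$.

At $u^*$, differentiation of (2.2) gives
$$\frac{\partial\Phi_i}{\partial u_j}=-\pi_iB_{ij}\quad(j\neq i),\qquad \frac{\partial\Phi_i}{\partial u_i}=\sum_{j\ne i}\pi_jB_{ji}.$$
In the coordinates $z$ we subtract $\partial\Phi_i/\partial u_0$ from each block of row $i$. The Jacobian therefore has blocks $J_{ii}=I+\varepsilon(W_i+B_{i0})$ and $J_{ij}=\varepsilon(B_{i0}-B_{ij})$. That is,
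$$J=I+\varepsilon A+O(\varepsilon^2), \tag{4.2}$$
with polynomial dependence on $\varepsilon$, $E$ and the $D_i$.

*Step 3: the cycle.* Suppose that an admissible $A$ has a nonzero purely imaginary eigenvalue. We first arrange that its spectrum is simple.

Choose rank-one matrices $R_1,\dots,R_M\in\mathcal L$ whose span contains $I$. The polynomial $\det(zI-A-\sum t_lR_l)$ has degree at most one in each $t_l$. A repeated factor would thus depend on $z$ alone. It would give an eigenvalue common to all $A+\kappa I$, which is impossible. So the discriminant in $z$ is a nonzero polynomial in $t$, and an arbitrarily small perturbation makes the spectrum simple. A small multiple of $I$ then returns a non-real eigenvalue to the imaginary axis. Let $\mathrm i\gamma$, $\gamma>0$, be the highest eigenvalue on that axis.

Apply Step 2 to $A+\kappa I$, with $\lambda=(\varepsilon,\kappa)$. By (4.2), $J$ has a simple eigenvalue $\zeta$ with
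$$\log\zeta=\varepsilon\big(\kappa+\mathrm i\gamma+\varepsilon h(\varepsilon,\kappa)\big),$$
where $h$ is smooth near $0$. There is a smooth function $\kappa(\varepsilon)=O(\varepsilon)$ along which $|\zeta|=1$. For every large $N$, some $\varepsilon\sim2\pi/(N\gamma)$ then gives $\zeta=e^{2\pi\mathrm i/N}$. There the two partial derivatives of $\log\zeta$ are $\mathrm i\gamma+O(\varepsilon)$ and $\varepsilon(1+O(\varepsilon))$, which are independent over $\mathbb R$.

Suppose that, for infinitely many $N$, some $\zeta^l$ with $2\le|l|\le N/2$ were an eigenvalue of $J$. By (4.2), $\mathrm il\gamma(1+O(\varepsilon))$ would approach the spectrum of $A$. Then $A$ would have an eigenvalue $\mathrm il\gamma$ with $|l|\ge2$, contrary to the choice of $\gamma$. So Lemma 1 applies for large $N$. ∎

**Remark 1** If $X$ is path-connected, the data can be taken unweighted. In Step 1, include in $\tau^*$ positive masses on a dense sequence. Take them so small that the cone argument is unaffected and all the series above, with their derivatives, converge locally uniformly. The proof then yields a cycle for a measure $P$ of full support. This cycle depends only on finitely many integrals of continuous functions. Seymour and Zaslavsky [16] proved that, for a finite measure of full support on a path-connected space, finitely many continuous integrable functions have the same averages as on a suitable finite set. That set has the same cycle, after rescaling.

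## 5 Characterization Theorem

### 5.1 Two Clusters

Fix a separated pair $(\mu_0,\mu)$. Write $v=x-\mu$ and $s=s_\mu$. Use the basis of $\mathbb R^{d+1}$ formed by $\hat\mu$ and the last $d$ coordinate vectors. The generators of $\mathcal W_\mu$ and the elements of $\mathcal D_\mu$ become
$$R(v)=\begin{pmatrix}1&s^T\\ v&vs^T\end{pmatrix},\qquad D=\begin{pmatrix}0&b^T\\0&M\end{pmatrix}.$$
We abbreviate the latter to $D=[b,M]$.

**Lemma 2** *Suppose that there is no cycle with two clusters, and that $\mathcal D_\mu$ contains an element $D_I$ with $M=I$. Then every $[b,M]\in\mathcal D_\mu$ satisfies:*

*(a) all eigenvalues of $M$ are real;*

*(b) if $0$ is a simple eigenvalue of $M$ with eigenvector $y$, then $\langle b,y\rangle=0$.*

*Proof.* In each case, a failure will produce an admissible matrix with a nonzero purely imaginary eigenvalue, contrary to Proposition 2.

(a) For $\delta>0$, the matrix $D+tD_I+\delta A^*$ is a positive multiple of an admissible one. At $\delta=0$ its eigenvalues are $0$ and those of $M+tI$. If $M$ has non-real eigenvalues, choose $\eta>0$ below all their positive imaginary parts, and choose $T>\|M\|$. For small $\delta$ and $|t|\le T$, no eigenvalue has imaginary part $\eta$. The eigenvalues above this level lie in the left half-plane at $t=-T$ and in the right half-plane at $t=T$. One of them crosses the imaginary axis.

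(b) Suppose that $\langle b,y\rangle\ne0$. Let $y_*$ be the left null vector of $M$ with $\langle y_*,y\rangle=1$, so that $\operatorname{adj}M=\Delta\,yy_*^T$ with $\Delta\neq0$. The first columns of the matrices in $\mathcal W_\mu$ fill $\mathbb R^{d+1}$. So we can choose $E\in\mathcal B$ such that the lower part $c$ of the first column of $A^*+E$ has $\langle y_*,c\rangle\ne0$. Replacing $D$ by $-D$ if necessary, assume that $\gamma=-\langle b,y\rangle\langle y_*,c\rangle>0$.

The matrix $A=\delta^{-2}D+\delta^{-1}tD_I+A^*+E$ is admissible, and
$$\delta^2A-\delta zI=\begin{pmatrix}-\delta z+O(\delta^2)&b^T+O(\delta)\\ \delta^2c&M+\delta(t-z)I+O(\delta^2)\end{pmatrix}.$$
Its determinant is $\delta^2\Delta\,(z^2-tz+\gamma)+O(\delta^3)$. As $t$ runs through $[-\sqrt\gamma,\sqrt\gamma]$, a simple non-real root of the quadratic passes from the left half-plane to the right. For small $\delta$ so does a root $z$ of the determinant, and $z/\delta$ is an eigenvalue of $A$. ∎

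**Lemma 3** *Let the model be full-dimensional and let $(\mu_0,\mu)$ be separated. If there is no cycle with two clusters, then*
$$\omega_\mu(x)=1+\langle s_\mu(\mu),x-\mu\rangle$$
*is positive on $S$, and $\omega_\mu s_\mu$ is affine.*

*Proof.* Put $s_0=s(\mu)$ and $\sigma(v)=s(\mu+v)-s_0$. Let $K$ be the derivative of $\sigma$ at $0$. The space $\mathcal D_\mu$ contains
$$D_I=I-R(0)=[-s_0,\ I],\qquad D_v=R(v)-R(0)-R'(0)v=[\sigma(v)-Kv,\ v\sigma(v)^T].$$
So Lemma 2 applies.

Let $\mathcal M$ be the space of all blocks $M$ of elements of $\mathcal D_\mu$. It contains every $v\sigma(v)^T$. Letting $v$ tend to $0$ along a ray, we see that it contains $w(Kw)^T$ for all $w\in\mathbb R^d$. Also, $\int v\sigma^Tp_\mu\,d\nu=I$ by (2.1), so the values of $\sigma$ span $\mathbb R^d$. We claim that
$$yz^T\in\mathcal M,\quad y,z\neq0\quad\Longrightarrow\quad\langle y,z\rangle\ne0. \tag{5.1}$$
Otherwise $(yz^T)^2=0$. By Lemma 2(a), for all $M\in\mathcal M$ and real $t$,
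$$0\le\operatorname{tr}(M+tyz^T)^2=\operatorname{tr}M^2+2t\,z^TMy .$$
Hence $\langle z,v\rangle\langle\sigma(v),y\rangle=0$ for all $v$. By continuity $\langle\sigma(v),y\rangle\equiv0$, which contradicts the spanning property.

Let $\Omega=\{v:\sigma(v)\ne0\}$, a nonempty open set. For $v\in\Omega$, (5.1) shows that $\kappa=\langle\sigma(v),v\rangle$ is nonzero. It is therefore a simple eigenvalue of $v\sigma(v)^T$, with eigenvector $v$. Lemma 2(b), applied to $D_v-\kappa D_I$, gives
$$(1+\langle s_0,v\rangle)\,\langle\sigma(v),v\rangle=\langle Kv,v\rangle\qquad(v\in\Omega). \tag{5.2}$$
The left side cannot vanish on all of $\Omega$, so $Kw\ne0$ for some $w$.

In fact $K$ is invertible. If $Ky=0$ with $y\ne0$, then $(w+ty)(Kw)^T\in\mathcal M$ for all $t$. Hence $y'(Kw)^T\in\mathcal M$ for every $y'$ in the plane spanned by $w$ and $y$. Some nonzero $y'$ in this plane is orthogonal to $Kw$, contrary to (5.1).

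Thus $\mathcal M$ contains $\{\Sigma K^T:\Sigma\text{ symmetric}\}$, a space of dimension $d(d+1)/2$. By Lemma 2(a), $\mathcal M$ contains no nonzero skew-symmetric matrix, so it equals that space. Consequently $v(K^{-1}\sigma(v))^T$ is symmetric, and $\sigma(v)$ is a multiple of $Kv$. Since $\langle Kv,v\rangle\neq0$ for $v\ne0$ by (5.1), equation (5.2) yields
$$(1+\langle s_0,v\rangle)\,\sigma(v)=Kv \tag{5.3}$$
on $\Omega$, and hence on its closure in $S-\mu$.

Because $K$ is invertible, $\Omega$ contains a punctured neighbourhood of $0$. By (5.3), it has no nonzero boundary point in $S-\mu$. Convexity now shows that (5.3) holds on all of $S-\mu$. The factor $1+\langle s_0,v\rangle$ never vanishes, so it is positive. Finally $\omega_\mu s=\omega_\mu s_0+Kv$ is affine. ∎

### 5.2 Four Clusters

It remains to show that the denominator $\omega_\mu$ depends on $\mu$ only through a constant factor.

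**Lemma 4** *Let the model be full-dimensional and let $(\mu_0,\mu_1,\mu_2,\mu_3)$ be separated. Suppose that $\omega_is_i$ is affine for $i=1,2,3$, where each $\omega_i$ is positive and affine. If there is no cycle with four clusters, then $\omega_1/\omega_2$ is constant.*

*Proof.* We have $\omega_ig_i=H_i\xi$, with $H_i$ symmetric positive definite by (3.1). As $X$ is open, $\mathcal W_i=\{\Sigma H_i:\Sigma\text{ symmetric}\}$. Choose $y_i\ne0$ orthogonal to $H_i\hat\mu_i$. Then $y_iy_i^TH_i\in\mathcal D_i$.

Let $b_i$ and $c_i$ be the block vectors with $y_i$ and $H_iy_i$, respectively, in position $i$ and zeros elsewhere. Adding $\sum_it_ib_ic_i^T$ preserves admissibility for all real $t_i$. For a matrix $A$, put
$$\Gamma_{ij}(z)=c_i^T(A-zI)^{-1}b_j,\qquad\Gamma=\Gamma(0).$$
Call $A$ *irreversible* if it is invertible, the off-diagonal entries of $\Gamma$ are nonzero, and so are the three numbers
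$$\Delta=\Gamma_{21}\Gamma_{32}\Gamma_{13}-\Gamma_{12}\Gamma_{23}\Gamma_{31},\qquad Z_1^*=\frac{\Gamma_{13}\Gamma_{21}}{\Gamma_{23}}-\Gamma_{11},\qquad Z_2^*=\frac{\Gamma_{12}\Gamma_{23}}{\Gamma_{13}}-\Gamma_{22}.$$
Suppose that $\omega_1/\omega_2$ is not constant.

*Step 1: some admissible matrix is irreversible.* Choose three points $x_{ij}=x_{ji}$ at which none of the functions $\langle y_l,\xi\rangle$ vanishes. Let $C_{ii}=0$ and $C_{ij}=(\xi\xi^T/\omega_j)(x_{ij})$. The matrix $E=(I-\delta C)\operatorname{diag}(H_1,H_2,H_3)$ lies in $\mathcal L$. For $A=E$,
$$\Gamma_{ii}=\|y_i\|^2+O(\delta),\qquad \Gamma_{ij}=\delta\,\frac{\langle y_i,\xi\rangle\langle y_j,\xi\rangle}{\omega_j}(x_{ij})+O(\delta^2).$$
As $\delta\to0$, we have $Z_i^*\to-\|y_i\|^2$ and
$$\frac{\Gamma_{12}\Gamma_{23}\Gamma_{31}}{\Gamma_{21}\Gamma_{32}\Gamma_{13}}\to\frac{\omega_1}{\omega_2}(x_{12})\,\frac{\omega_2}{\omega_3}(x_{23})\,\frac{\omega_3}{\omega_1}(x_{31}).$$
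Choose $x_{12}$ so that this limit is not $1$. Then $E$ is irreversible for small $\delta>0$.

Irreversibility is an open condition that is invariant under scaling, so $A^*+tE$ is irreversible for large $t$. The condition asks that finitely many rational functions be defined and nonzero. Since it holds at one point of the affine space $A^*+\mathcal L$, it holds on a dense subset. Fix an irreversible $A\in A^*+\mathcal B$.

*Step 2: an imaginary eigenvalue.* Let $V$ be the determinant of $\operatorname{diag}(Z_1,Z_2,0)+\Gamma(z)$, and let $U$ be its leading $2\times2$ minor. For $t_1=1/Z_1$ and $t_2=1/Z_2$, the matrix determinant lemma gives
$$\det\Big(A+\sum_it_ib_ic_i^T-zI\Big)=\det(A-zI)\,t_1t_2\,(U+t_3V). \tag{5.4}$$
At $z=0$, writing $a_i=Z_i+\Gamma_{ii}$,
$$
\begin{aligned}
U&=a_1a_2-\Gamma_{12}\Gamma_{21},\\
V&=\Gamma_{33}U-a_1\Gamma_{23}\Gamma_{32}-a_2\Gamma_{13}\Gamma_{31}+\Gamma_{12}\Gamma_{23}\Gamma_{31}+\Gamma_{21}\Gamma_{32}\Gamma_{13}.
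\end{aligned}
$$
Both vanish at $(Z_1^*,Z_2^*)$, where their Jacobian determinant is $\Delta\neq0$. By the implicit function theorem, for small $\gamma>0$ there are real nonzero $Z_1,Z_2$ with $\operatorname{Re}U=\operatorname{Re}V=0$ at $z=\mathrm i\gamma$. Fix these values.

If $V(\mathrm i\gamma)\ne0$, then $t_3=-U(\mathrm i\gamma)/V(\mathrm i\gamma)$ is real, and (5.4) gives an admissible matrix with eigenvalue $\mathrm i\gamma$.

Suppose instead that $V(\mathrm i\gamma)=0$. The function $V$ is not identically zero, since $V(z)=-Z_1Z_2\langle y_3,H_3y_3\rangle/z+O(z^{-2})$ at infinity. By Hurwitz's theorem, $V+U/t_3$ has a zero tending to $\mathrm i\gamma$ as $t_3\to\infty$. Subtracting its real part times $I$ preserves admissibility for large $t_3$, and again produces a nonzero purely imaginary eigenvalue.

In both cases Proposition 2 gives a cycle with four clusters. ∎

### 5.3 The Theorem

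**Theorem 2** *For a full-dimensional model that is separated of order four, the following are equivalent.*

*(a) The model is a projective exponential family.*

*(b) For every $k$ and every data set, some function of the state strictly increases at each iteration of Algorithm 1 that changes the state.*

*(c) For every $k$ and every data set, each state that is a limit point of an orbit is a fixed point.*

*(d) Algorithm 1 has no cycle with two or four clusters.*

*If $S=\mathbb R^d$, then separation of order two suffices, (d) may be restricted to two clusters, and (a) means that the model is an exponential family with sufficient statistic $x$.*

*Proof.* Theorem 1 shows that (a) implies (b) and (c). Each of these excludes cycles.

Assume (d). By Lemma 3, $\omega_\mu$ is positive and $\omega_\mu s_\mu$ is affine for a dense set of $\mu$. By continuity, $\omega_\mu s_\mu$ is affine and $\omega_\mu\ge0$ for all $\mu$. Since $S$ is open and $\omega_\mu(\mu)=1$, every $\omega_\mu$ is positive.

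If $S=\mathbb R^d$, this already forces $\omega_\mu=1$. In general, Lemma 4 shows that $\omega_\mu/\omega_{\mu'}$ is constant for a dense set of pairs, and hence for all pairs. So there is one positive affine function $\omega$ such that $\omega s_\mu$ is affine for every $\mu$. Integrating along the segment from $\mu'$ to $\mu$ gives (a). ∎

## 6 Examples

We first verify separation for a large class of models.

**Proposition 3** *Let $X$ be the image of a connected open subset of a Euclidean space under a real-analytic map. Suppose that, as functions on that open set, the log-likelihood ratios of the model lie in a finite-dimensional space $\mathcal T$ of real-analytic functions. Then the model is separated of every order.*

*Proof.* We use Ax's theorem [2, Theorem 3] in the following form. If real-analytic functions $f_1,\dots,f_r$ on a connected open set are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.

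Let $\mathbb K$ be a field that contains $\mathcal T$ and is generated over $\mathbb R$ by finitely many analytic functions. Modulo constants, the functions $f\in\mathcal T$ with $e^f$ algebraic over $\mathbb K$ form a vector space over $\mathbb Q$. By Ax's theorem it is finite-dimensional, hence countable. Distinct parameters give non-proportional densities. So, for fixed $\mu_0$, the ratio $p_\mu/p_0$ is transcendental over $\mathbb K$ for all but countably many $\mu$.

Let $\mathbb K_0$ be generated by $\mathcal T$ and the coordinates of $x$. It contains all scores, since they are pointwise limits of elements of $\mathcal T$. Choosing $\mu_1,\dots,\mu_m$ successively outside countable sets makes the ratios $p_i/p_0$ algebraically independent over $\mathbb K_0$. The products $p_ip_j/p_0^2$, $0\le i\le j\le m$, are then linearly independent over $\mathbb K_0$, so the tuple is separated. ∎

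In particular, every full-dimensional projective family is separated. The proposition also covers the gamma, lognormal, Weibull and Dirichlet models in Table 1. In the cases marked there as cycling, the scores are not ratios of affine functions, so Lemma 3 gives a cycle with two clusters.

**Example 3 (Student and logistic):** The Student location family with a finite mean has $p_\mu\propto Q_\mu^{-\alpha}$, where $Q_\mu=c+\|x-\mu\|^2$, $c>0$ and $\alpha>(d+1)/2$. For $\mu_0\ne\mu_1$, a relation among $\mathcal F_{11},\mathcal F_{01},\mathcal F_{00}$ reads
$$a_1(Q_0/Q_1)^\alpha+\frac{b}{Q_0Q_1}+a_0(Q_1/Q_0)^\alpha=0,$$
with $a_0,a_1$ affine and $b$ a polynomial. Restrict to a line parallel to $\mu_1-\mu_0$, and continue analytically towards a non-real zero of $Q_1$. This zero is simple and is not a zero of $Q_0$. Since $\alpha>1$, the real affine function $a_1$ must vanish there, and so it vanishes on the whole line. Thus $a_1=0$, and likewise $a_0=0$. Every pair of distinct parameters is therefore separated.

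The same argument works for the logistic location family. There $p_1/p_0$ has a double pole at $\mu_1+\mathrm i\pi$, while the scores have at most simple poles. By Theorem 2, both models cycle with two clusters.

**Example 4 (Lomax):** Let $p_\mu\propto(x+c)^{-\alpha}$ on $(0,\infty)$, with $c=(\alpha-2)\mu$ and $\alpha>2$ irrational. The scores are rational. Continuation around $-c_i$ multiplies $p_i$ by $e^{-2\pi\mathrm i\alpha}$ and fixes the other densities. The spaces $\mathcal F_{ij}$ lie in distinct joint eigenspaces of these continuations, so tuples of distinct parameters are separated. Here $(x+c)s_\mu$ is affine, but the functions $x+c$ are not proportional. Lemma 4 gives a cycle with four clusters.

**Example 5 (Beta):** Take $x=(y,y^2)$ with $0<y<1$, and index the beta distributions by their first two moments. Algorithm 1 is then the iterated method of moments of [15]. This model is not full-dimensional, but Proposition 3 and Lemma 2 apply to it. The nine products of $1,y,y^2$ with $1,\log y,\log(1-y)$ are linearly independent, so $\mathcal W_\mu$ contains all $3\times3$ matrices. Then $\mathcal D_\mu$ contains every $[b,M]$, including those where $M$ has non-real eigenvalues. Hence there is a cycle with two clusters.

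Table 1: Behaviour of Algorithm 1 for some standard models.

| Model | Sample space | Behaviour |
|---|---|---|
| Gaussian, fixed covariance | $\mathbb R^d$ | monotone, $\omega=1$ |
| Gamma, fixed shape | $(0,\infty)$ | monotone, $\omega=1$ |
| Inverse gamma, fixed shape $>1$ | $(0,\infty)$ | monotone, $\omega=x$ |
| Gamma, fixed scale | $(0,\infty)$ | cycle with $k=2$ |
| Lognormal, fixed log-variance | $(0,\infty)$ | cycle with $k=2$ |
| Weibull, fixed shape $\ne1$ | $(0,\infty)$ | cycle with $k=2$ |
| Dirichlet, fixed total concentration | open simplex | cycle with $k=2$ |
| Student location, finite mean | $\mathbb R^d$ | cycle with $k=2$ |
| Logistic location | $\mathbb R$ | cycle with $k=2$ |
| Beta, two moments | $(0,1)$ | cycle with $k=2$ |
| Lomax, fixed irrational $\alpha>2$ | $(0,\infty)$ | cycle with $k=4$ |

By Remark 1, all these cycles occur on unweighted data.

## 7 Related Work

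This work draws on three lines of research. The first is the study of EM for exponential families. The weighted-mean M-step is classical [14], and its Bregman interpretation is due to Banerjee et al. [4]. Kunstner, Kumar and Schmidt [11] obtain convergence rates by viewing EM as mirror descent. Amid, Nock and Warmuth [1] go beyond exponential families with tempered exponential measures, which also change the representatives. Elashoff and Ryan [9] replace the M-step by estimating equations, and Schröder and Rahmann [15] use moments for beta mixtures. Theorem 2 addresses the opposite direction: it keeps the algorithm fixed and determines which models it tolerates.

The second line consists of converse theorems about the mean. Banerjee, Guo and Wang [3] show, under regularity conditions, that a loss which is always minimized by the mean is a Bregman divergence. The related fact that the sample mean is always the maximum likelihood estimate only for exponential families goes back to Gauss's principle; see Campbell [5]. Both results concern an objective that is specified in advance. Example 1 shows that this gives the wrong answer to our question, since the algorithm may improve a different objective.

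The third line supplies our tools. The proof of Theorem 1 is the EM inequality [8] applied to size-biased distributions [13]. What we add is the observation that its M-step coincides with the plain mean for projective families. Perspective transformations of Bregman divergences appear in [12]. Separation is in the spirit of Chen's strong identifiability [6], but concerns products of densities. The comparison of the two cyclic products in Lemma 4 is modelled on Kolmogorov's criterion for reversibility [10].

## 8 Conclusion

We have shown that soft clustering with weighted means is monotone for projective exponential families, a class strictly larger than the one for which the algorithm was designed. Among full-dimensional models that are separated of order four, every other model has a cycle with at most four clusters. For such a model no objective can certify progress on all data, and a general convergence guarantee requires changing the algorithm.

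Three questions remain open. We do not know whether separation can be dropped. For discrete or curved sample spaces, Proposition 2 and Lemma 2 give criteria for cycling but not a classification. Finally, we prove that cycles exist, not that they attract nearby orbits, and it would be useful to know how often they arise on sampled data.

## References

[1] E. Amid, R. Nock and M. Warmuth. Clustering above exponential families with tempered exponential measures. *AISTATS*, 2023. arXiv:2211.02765.

[2] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93, 1971.

[3] A. Banerjee, X. Guo and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 51, 2005.

[4] A. Banerjee, S. Merugu, I. Dhillon and J. Ghosh. Clustering with Bregman divergences. *SIAM International Conference on Data Mining*, 2004. Extended version in *Journal of Machine Learning Research*, 6, 2005.

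[5] L. L. Campbell. Equivalence of Gauss's principle and minimum discrimination information estimation of probabilities. *Annals of Mathematical Statistics*, 41, 1970.

[6] J. Chen. Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 23, 1995.

[7] M. Crandall and P. Rabinowitz. The Hopf bifurcation theorem in infinite dimensions. *Archive for Rational Mechanics and Analysis*, 67, 1977.

[8] A. Dempster, N. Laird and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 39, 1977.

[9] M. Elashoff and L. Ryan. An EM algorithm for estimating equations. *Journal of Computational and Graphical Statistics*, 13, 2004.

[10] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[11] F. Kunstner, R. Kumar and M. Schmidt. Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*, 2021. arXiv:2011.01170.

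[12] R. Nock, A. Menon and C. S. Ong. A scaled Bregman theorem with applications. *NIPS*, 2016.

[13] G. P. Patil and C. R. Rao. Weighted distributions and size-biased sampling with applications to wildlife populations and human families. *Biometrics*, 34, 1978.

[14] R. Redner and H. Walker. Mixture densities, maximum likelihood and the EM algorithm. *SIAM Review*, 26, 1984.

[15] C. Schröder and S. Rahmann. A hybrid parameter estimation algorithm for beta mixtures and applications to methylation state classification. *Algorithms for Molecular Biology*, 12, 2017.

[16] P. Seymour and T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. *Advances in Mathematics*, 52, 1984.
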